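# Stochastic first-order methods: short proofs of potential inequalities via tangent planes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, unified proof of the five main theorems of Taylor and Bach (2019). These are potential inequalities, found by semidefinite programming, for gradient descent, stochastic gradient descent, two averaging schemes, and over-parameterized models. We reduce all five to one deterministic inequality, proved in three lines by evaluating a tangent plane at a suitable point. The argument uses only convexity and the descent lemma, with no interpolation inequality and no sum-of-squares certificate. It recovers every constant, explains the golden-ratio step-size for Polyak–Ruppert averaging, and enlarges the step-size range for stochastic gradient descent. Two functions on the real line show that the resulting coefficients are tight.

## 1. Introduction

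This paper concerns the problem

$$\min_{x\in\mathbb R^p} f(x), \tag{Opt}$$

where $f$ is smooth and convex, and is accessed through a gradient estimate $G(x;i)$ that depends on a random index $i$.

Taylor and Bach (2019), cited below as [TB], introduced a numerical search for potential functions in this setting. The body of their paper states five results of that search, Theorems 3, 5, 6, 7 and 8. Since none is singled out, we take these five together as the main theorem and prove all of them at full strength. Our theorems carry the same numbers.

### 1.1 Preliminaries

Let $\mathcal F_L$ be the class of convex functions on $\mathbb R^p$ with $L$-Lipschitz gradient $f'$. We fix a minimizer $x_\star$ of $f$ and write $f_\star=f(x_\star)$. The only property of $\mathcal F_L$ that we use is

$$f(u)+\langle f'(u),v\rangle\ \le\ f(u+v)\ \le\ f(u)+\langle f'(u),v\rangle+\tfrac L2\|v\|^2 . \tag{1}$$

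The left inequality is convexity. The right one is the descent lemma, obtained by integrating the Lipschitz bound along a segment.

### 1.2 Contributions

Each proof in [TB] lists inequalities and multipliers, then states an algebraic identity for their weighted sum. Four of the five use the *interpolation inequality*

$$f(u)\ge f(v)+\langle f'(v),u-v\rangle+\tfrac1{2L}\|f'(u)-f'(v)\|^2,$$

which needs a proof of its own. We replace these five computations by Proposition 1, and remove the randomness by linearity or by the classical Lemma 2. Table 1 compares the arguments.

| Theorem | Proof in [TB] | Proof here |
|---|---|---|
| 3: gradient descent | Two interpolation inequalities and convexity | Proposition 1 and a two-sided bound on the decrease of $f$ |
| 5: stochastic gradient | Three weighted inequalities, one residual square | Corollary 4 and Lemma 2 |
| 6: Polyak–Ruppert averaging | Three interpolation inequalities, the variance bound, three residual squares | Corollary 4, Lemma 2 and Jensen's inequality |
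| 7: primal averaging | Two interpolation inequalities, the variance bound, two residual squares | Proposition 1 and Lemma 2 |
| 8: over-parameterization | Two cases, two interpolation inequalities and convexity | Proposition 1 for each component |

*Table 1: The two sets of proofs. Corollary 4 is Proposition 1 followed by the descent lemma.*

The gain is largest for Theorem 6, where no gradient at an averaged point is needed any more. The original proofs of Theorems 5 and 8 are already short. There, the gain is that both follow from the same computation, that Theorem 5 holds for more step-sizes, and that Theorem 8 needs only (1).

We do not revisit the semidefinite search itself, nor the proximal and accelerated methods in the appendix of [TB].

### 1.3 Prior works

The potentials below are all due to [TB]. The ingredients of our proof also have precedents. What we add is the reduction of all five theorems, with their exact constants, to one inequality. We have not found this reduction in the literature.

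**Averaging and tangent planes.** Splitting a tangent plane along a convex combination is standard in estimate sequences (Nesterov, 2004). It underlies the methods of Nesterov and Shikhman (2015) and the online-to-batch conversion of Cutkosky (2019). Sebbouh et al. (2021) analyze primal averaging as a heavy-ball method, with smaller step-sizes.

The closest work to Proposition 1 is Goujaud et al. (2022, Theorems 2.4 and 2.6). They show that a quadratic upper bound at the optimum suffices for the deterministic primal-averaging potential with step-size $1/L$. The case without averaging appears, derived from the interpolation inequality, in Galli et al. (2026, App. B.2). Our choice of evaluation point comes from the textbook proof of that inequality (Nesterov, 2004, Theorem 2.1.5).

**Noise and curvature.** Bounding the effect of centered noise by the curvature of a potential is classical (Polyak, 1987). Condat and Richtárik (2026) apply this idea to a Moreau envelope, following Grimmer and Shen (2026). These two works obtain exact last-iterate rates for stochastic gradient descent, which are better than those given by Theorem 5. They concern different potentials.

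**Simple proofs for first-order methods.** Teboulle and Vaisbourd (2023) derive tight deterministic rates by hand. The two facts about a gradient step that we prove in App. B are also used by Diakonikolas and Wang (2022, Lemma 2.1), who obtain them from the interpolation inequality. Berg Thomsen et al. (2026) simplify computer-generated certificates by a second numerical search.

### 1.4 Organization

Sec. 2 fixes a normalization. Sec. 3 proves the tools and states the results for exact gradients and bounded variance. Sec. 4 treats over-parameterized models. The theorems are deduced from the tools in App. B–D.

## 2. Potential functions in normalized form

Each theorem is a one-step inequality

$$\mathbb E\,\phi_{k+1}\le\phi_k+e_k\sigma^2, \tag{Pot}$$

where the current iterates are arbitrary and fixed, and $\mathbb E$ is taken over the index $i$ drawn at step $k$. Convergence rates follow by summing over $k$.

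We state the theorems for general $L$ and prove them for $L=1$, $x_\star=0$ and $f_\star=0$. To reduce to this case, translate all iterates by $-x_\star$ and replace

$$f\ \text{ by }\ \frac{f(x_\star+\cdot)-f_\star}{L},\qquad (G,\sigma)\ \text{ by }\ \frac{(G,\sigma)}{L},\qquad \text{the step-size }\delta_k\ \text{ by }\ t=\delta_kL .$$

The updates keep their form. The inequalities of Theorems 5–8 are divided by $L$, and $e_k$ becomes $Le_k$. The inequality of Theorem 3 is divided by $L^2$, and its weight $d_k$ becomes $d_k/L$.

Call $f$ *normalized* if $f\in\mathcal F_1$, $f(0)=0$ and $f'(0)=0$. Write $q(u)=\frac12\|u\|^2$. For normalized $f$, (1) gives

$$0\le f\le q, \tag{2}$$

$$f(x-tg)\le f(x)-t(2-t)\,q(g)\qquad\text{for } g=f'(x). \tag{3}$$

## 3. Proof methodology for potential functions

### 3.1 Verifying a potential

The following inequality contains the main computation of the paper.

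**Proposition 1.** *Let $f$ be normalized and $d,t\ge0$. Let $x,y,w$ satisfy $(d+t)w=dy+tx$, and put $g=f'(w)$. Then*

$$(d+t)f(w)+q(x-tg)\ \le\ d\,f(y)+q(x)+t(t-1)\,q(g).$$

*Proof.* Let $\ell(u)=f(w)+\langle g,u-w\rangle$ be the tangent plane at $w$. By convexity and (2), $\ell\le f\le q$. We use $\ell\le f$ at the point $y$, and $\ell\le q$ at the point $g$. Since $\ell$ is affine,

$$
\begin{aligned}
(d+t)f(w)&=d\,\ell(y)+t\,\ell(x)=d\,\ell(y)+t\,\ell(g)+t\langle g,x-g\rangle\\
&\le d\,f(y)+t\,q(g)+t\langle g,x-g\rangle\\
&=d\,f(y)+q(x)-q(x-tg)+t(t-1)\,q(g).\qquad\blacksquare
\end{aligned}
$$

The second tool replaces a random point by its mean.

**Lemma 2.** *Let $h\in\mathcal F_1$, and let $\xi$ be a random vector with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$. For every fixed point $m$ and scalar $s$,*

$$\mathbb E\,h(m-s\xi)\le h(m)+\tfrac12s^2\sigma^2 .$$

*Proof. * Take expectations in the right inequality of (1). The linear term vanishes. $\blacksquare$

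We apply Lemma 2 with $h=f$ and with $h=q$.

### 3.2 Example I: gradient descent

**Theorem 3.** *Let $f\in\mathcal F_L$ and $x_{k+1}=x_k-\frac1Lf'(x_k)$. Given $b_k,d_k\ge0$, set $d_{k+1}=d_k+2L$ and $b_{k+1}=b_k+d_k/L+2$. Then $\phi_{k+1}\le\phi_k$, where*

$$\phi_k=d_k\,(f(x_k)-f_\star)+b_k\|f'(x_k)\|^2+L^2\|x_k-x_\star\|^2 .$$

The proof is in App. B. It rests on the fact that, for $L=1$, the decrease of $f$ lies between the new and the old squared gradient norms. Taking $d_k=(2k+1)L$ and $b_k=k(k+2)$ gives $f(x_k)-f_\star=O(k^{-1})$ and $\|f'(x_k)\|^2=O(k^{-2})$.

### 3.3 Example II: stochastic gradients with bounded variance

In this subsection $f\in\mathcal F_L$. At the point $u$ where the oracle is called, we assume

$$\mathbb E\,G(u;i)=f'(u),\qquad \mathbb E\|G(u;i)\|^2\le\sigma^2+\|f'(u)\|^2 . \tag{4}$$

Equivalently, the noise $\xi=G(u;i)-f'(u)$ is centered and satisfies $\mathbb E\|\xi\|^2\le\sigma^2$. The first two methods need only the following statement about a noiseless step.

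**Corollary 4.** *Let $f$ be normalized, $d,t\ge0$, $g=f'(x)$ and $m=x-tg$. Then*

$$(d+t)f(m)+q(m)\ \le\ d\,f(x)+q(x)+t\big[1-(2-t)(1+d+t)\big]q(g).$$

*Proof.* Apply Proposition 1 with $y=w=x$, and add $d+t$ times (3). $\blacksquare$

**Stochastic gradient.**

**Theorem 5.** *Let $d_k,\delta_k\ge0$ and $x_{k+1}=x_k-\delta_kG(x_k;i)$, and assume (4). Set $d_{k+1}=d_k+\delta_kL$ and $e_k=\frac{\delta_k^2L}{2}(1+d_{k+1})$. If*

$$(2-\delta_kL)(1+d_{k+1})\ge1, \tag{5}$$

*then*

$$d_{k+1}\,\mathbb E[f(x_{k+1})-f_\star]+\tfrac L2\mathbb E\|x_{k+1}-x_\star\|^2\le d_k(f(x_k)-f_\star)+\tfrac L2\|x_k-x_\star\|^2+e_k\sigma^2 .$$

Condition (5) holds whenever $\delta_k\le1/L$. The hypothesis in [TB] is $\delta_kd_{k+1}\ge e_k$. For $\delta_k>0$, this is (5) with $2$ in place of $1$ on the right, so our statement contains theirs. The proof is in App. C.1.

**Stochastic gradient with averaging.**

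**Theorem 6.** *Let $d_k\ge0$ and $0\le\delta_k\le\frac{1+\sqrt5}{2L}$. Assume (4), and let*

$$x_{k+1}=x_k-\delta_kG(x_k;i),\qquad z_{k+1}=\frac{d_kz_k+x_{k+1}}{d_k+1}.$$

*Set $d_{k+1}=d_k+1$ and $e_k=\frac{\delta_k^2L}{2}\cdot\frac{1+d_k+\delta_kL}{1+d_k}$. Then*

$$\delta_kd_{k+1}L\,\mathbb E[f(z_{k+1})-f_\star]+\tfrac L2\mathbb E\|x_{k+1}-x_\star\|^2\le\delta_kd_kL\,(f(z_k)-f_\star)+\tfrac L2\|x_k-x_\star\|^2+e_k\sigma^2 .$$

The proof is in App. C.2. It shows that the golden ratio is unrelated to noise or averaging: it is the largest $t$ for which the bracket in Corollary 4 is nonpositive at $d=0$.

**Stochastic gradient with primal averaging.** For $d_k,\delta_k\ge0$, not both zero, consider

$$y_{k+1}=\frac{d_ky_k+\delta_kL\,x_k}{d_k+\delta_kL},\qquad x_{k+1}=x_k-\delta_kG(y_{k+1};i). \tag{PA}$$

The point $y_{k+1}$ does not depend on $i$.

**Theorem 7.** *Consider (PA) under (4), with $\delta_k\le1/L$. Set $d_{k+1}=d_k+\delta_kL$ and $e_k=\frac{\delta_k^2L}{2}$. Then*

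$$d_{k+1}(f(y_{k+1})-f_\star)+\tfrac L2\mathbb E\|x_{k+1}-x_\star\|^2\le d_k(f(y_k)-f_\star)+\tfrac L2\|x_k-x_\star\|^2+e_k\sigma^2 .$$

The proof is in App. C.3.

## 4. Application to over-parameterized models

We now drop (4). Instead, $f$ is an average of smooth convex functions with a common minimizer.

**Theorem 8.** *Let $f=\mathbb E f_i$, where $f_i\in\mathcal F_L$ and $f_i'(x_\star)=0$ for every $i$. Consider (PA) with $G(\cdot\,;i)=f_i'$ and no upper bound on $\delta_k$. Set*

$$d_{k+1}=\begin{cases}d_k+\delta_kL&\text{if }\delta_k\le1/L,\\ d_k+2\delta_kL-\delta_k^2L^2&\text{if }\delta_k>1/L.\end{cases}$$

*Then*

$$d_{k+1}(f(y_{k+1})-f_\star)+\tfrac L2\mathbb E\|x_{k+1}-x_\star\|^2\le d_k(f(y_k)-f_\star)+\tfrac L2\|x_k-x_\star\|^2 .$$

The proof, in App. D, establishes the inequality for each $f_i$ separately. Taking $\delta_k=1/L$ and $d_0=0$ gives

$$\mathbb Ef(y_k)-f_\star\le\frac{L\|x_0-x_\star\|^2}{2k}\qquad(k\ge1).$$

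## 5. Conclusion

The five potentials all come from one deterministic inequality. Randomness enters only through Lemma 2 or through a final average over components. This explains an observation of [TB], that their stochastic gradient guarantees do not depend on the number of values the index can take.

**Tightness.** The short proofs lose nothing. App. E shows that the step-size ranges, variance coefficients and new weights cannot be improved individually.

**Application to coordinate descent.** The same tools prove the sublinear block-coordinate result of [TB, Theorem 16], without its assumption $d_k\ge1$ (App. F).

## References

- D. Berg Thomsen, M. Upadhyaya, B. Goujaud, A. Dieuleveut and A. Taylor. Finding simple proofs for first-order optimization. arXiv:2607.08753, 2026.
- L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.
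- A. Cutkosky. Anytime online-to-batch conversions, optimism, and acceleration. arXiv:1903.00974, 2019.
- J. Diakonikolas and P. Wang. Potential function-based framework for making the gradients small in convex and min-max optimization. *SIAM Journal on Optimization*, 2022. arXiv:2101.12101.
- Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145:451–482, 2014.
- L. Galli, D. A. Parletta and A. Paudice. Taming the tails of stochastic gradient descent in the interpolation regime. arXiv:2611.24562, 2026.
- B. Goujaud, A. Taylor and A. Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033, 2022.
- B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
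- Y. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *Journal of Optimization Theory and Applications*, 165:917–940, 2015.
- B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.
- O. Sebbouh, R. M. Gower and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*, 2021. arXiv:2006.07867.
- [TB] A. Taylor and F. Bach. Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions. *COLT*, 2019. arXiv:1902.00947.
- M. Teboulle and Y. Vaisbourd. An elementary approach to tight worst case complexity analysis of gradient based methods. *Mathematical Programming*, 201:63–96, 2023.

## Appendix A. How to read the appendix

App. B–D complete the proofs of the five theorems. App. E and F are complements and are not used in those proofs.

Throughout, we use the normalization of Sec. 2, so the step-size is $t=\delta_kL$. We drop the index $k$ and mark quantities at step $k+1$ with a subscript $+$.

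## Appendix B. Gradient method

*Proof of Theorem 3.* Let $g=f'(x)$, $x_+=x-g$, $g_+=f'(x_+)$ and $\Delta=f(x)-f(x_+)$. Bound $f$ at the point $x_++g_+$ using (1), from below around $x_+$ and from above around $x$:

$$f(x_+)+\|g_+\|^2\ \le\ f(x)+\langle g,g_+-g\rangle+q(g_+-g)\ =\ f(x)+q(g_+)-q(g).$$

Thus $\|g\|^2+\|g_+\|^2\le2\Delta$. Convexity at $x$ gives $\Delta\le\|g\|^2$. Together these yield

$$\|g_+\|^2\le\Delta\le\|g\|^2 .$$

Proposition 1, with weight $0$, step $1$ and $w=x$, gives $2f(x)+\|x_+\|^2\le\|x\|^2$. Since $d_+=d+2$ and $b_+=b+d+2$,

$$
\begin{aligned}
\phi_+&=(d+2)\big(f(x_+)+\|g_+\|^2\big)+b\|g_+\|^2+\|x_+\|^2\\
&\le(d+2)f(x)+b\|g\|^2+\|x_+\|^2\ \le\ \phi.\qquad\blacksquare
\end{aligned}
$$

## Appendix C. Stochastic gradients under bounded variance

Let $g$ be the true gradient at the point where the oracle is called, and let $m=x-tg$ be the noiseless step. In all three methods, $x_+=m-t\xi$.

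### C.1 Proof of Theorem 5

Here $d_+=d+t$ and $e=\frac{t^2}2(1+d_+)$. Condition (5) says that the bracket in Corollary 4 is nonpositive. Lemma 2 and Corollary 4 therefore give

$$\mathbb E\big[d_+f(x_+)+q(x_+)\big]\le d_+f(m)+q(m)+e\sigma^2\le d\,f(x)+q(x)+e\sigma^2.\qquad\blacksquare$$

### C.2 Proof of Theorem 6

Put $\bar z=\frac{dz+m}{d+1}$, so that $z_+=\bar z-\frac t{d+1}\xi$. Here $e=\frac{t^3}{2(d+1)}+\frac{t^2}2$. With weight $0$, the bracket in Corollary 4 equals $t^2-t-1$, which is nonpositive for $0\le t\le\frac{1+\sqrt5}2$. Hence

$$
\begin{aligned}
\mathbb E\big[t(d+1)f(z_+)+q(x_+)\big]&\le t(d+1)f(\bar z)+q(m)+e\sigma^2&&\text{(Lemma 2)}\\
&\le td\,f(z)+t\,f(m)+q(m)+e\sigma^2&&\text{(Jensen)}\\
&\le td\,f(z)+q(x)+e\sigma^2&&\text{(Corollary 4).}\qquad\blacksquare
\end{aligned}
$$

### C.3 Proof of Theorem 7

Apply Lemma 2, then Proposition 1 with $w=y_+$. Since $t(t-1)\le0$,

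$$(d+t)f(y_+)+\mathbb E\,q(x_+)\le(d+t)f(y_+)+q(m)+\tfrac{t^2}2\sigma^2\le d\,f(y)+q(x)+\tfrac{t^2}2\sigma^2.\qquad\blacksquare$$

## Appendix D. Stochastic gradients for over-parameterized models

*Proof of Theorem 8.* Subtract $f_i(x_\star)$ from each $f_i$. In the units of Sec. 2, every $f_i$ is then normalized, and their average is the normalized $f$.

Fix $i$ and let $g=f_i'(y_+)$. By (2) and (3) with unit step,

$$0\le f_i(y_+-g)\le f_i(y_+)-q(g).$$

So $0\le q(g)\le f_i(y_+)$. With $c=\max\{t(t-1),0\}$, it follows that $t(t-1)\,q(g)\le c\,f_i(y_+)$. Proposition 1 for $f_i$, with $w=y_+$, now gives

$$(d+t-c)\,f_i(y_+)+q(x_+)\le d\,f_i(y)+q(x).$$

The coefficient $d+t-c$ is exactly $d_+$. Since $y_+$ does not depend on $i$, averaging over $i$ proves the theorem. $\blacksquare$

## Appendix E. Tightness

We use the quadratic and Huber functions familiar from Drori and Teboulle (2014). In each claim, the method and all other coefficients are held fixed.

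**Proposition 9.** *Let $\delta_k>0$. The following hold already in dimension one.*

1. *The step-size conditions of Theorems 5–7 are necessary.*
2. *The coefficients $e_k$ of Theorems 5–7 cannot be decreased.*
3. *In each of the five theorems, the weight of the function value in the new potential cannot be increased. Neither can $b_{k+1}$ in Theorem 3.*

*Proof.* (1) Take $f=q$, $\sigma=0$, $x=y=1$ and $z=1-t$. The three conclusions become

$$(1+d+t)(1-t)^2\le1+d,\qquad(1+t)(1-t)^2\le1,\qquad t+(1-t)^2\le1.$$

For $t>0$, these are equivalent to (5), to $t\le\frac{1+\sqrt5}2$, and to $t\le1$, respectively.

(2) Take $f=q$, $x=y=z=0$, and $\xi=\pm\sigma$ with equal probabilities. All three conclusions are equalities.

(3) Use exact gradients. Let $H(u)=u^2/2$ for $|u|\le1$ and $H(u)=|u|-\frac12$ otherwise. For $f=H$ and $x=2$, both sides in Theorem 3 equal $\frac32d+b+4$, while $f(x_+)>0$ and $g_+\ne0$. This settles Theorem 3.

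For Theorems 5–8, let $A$ and $A_+$ be the old and new weights of the function value. With $f=H$ and $x=y=z=R\to\infty$,

$$\phi_+-\phi=(A_+-A-t)R+O(1).$$

This forces $A_+\le A+t$, which is the stated weight except in Theorem 8 with $t>1$. In that case, $f=q$ and $x=y=1$ force $d_+\le d+2t-t^2$. $\blacksquare$

## Appendix F. Randomized block-coordinate descent

Let $U_1,\dots,U_n$ be the orthogonal projections onto blocks that partition the coordinates, and let $i$ be uniform on $\{1,\dots,n\}$.

**Theorem 10.** *Let $f\in\mathcal F_L$, $d_k,\delta_k\ge0$ and $x_{k+1}=x_k-\delta_kU_if'(x_k)$. Set $d_{k+1}=d_k+\delta_kL/n$. If (5) holds, and in particular if $\delta_k\le1/L$, then $\mathbb E\phi_{k+1}\le\phi_k$ for*

$$\phi_k=d_k(f(x_k)-f_\star)+\tfrac L2\|x_k-x_\star\|^2 .$$

*Proof.* Let $g=f'(x)$ and $\tau=t/n$. The point $x_+$ has mean $m=x-\tau g$, and $\mathbb E\|x_+-m\|^2=\tau(t-\tau)\|g\|^2$. Apply Lemma 2, then Corollary 4 with step $\tau$:

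$$
\begin{aligned}
\mathbb E\phi_+-\phi&\le\tau\big[1-(2-\tau)(1+d_+)+(t-\tau)(1+d_+)\big]q(g)\\
&=\tau\big[1-(2-t)(1+d_+)\big]q(g)\ \le\ 0.\qquad\blacksquare
\end{aligned}
$$
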